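# Online Convolutive Pattern Learning for Unsegmented Signals: Exact Convergence and Optimal Dependence on the Piece Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online convolutive non-negative sparse coding (CNSC) cuts a signal into pieces and learns from accumulated statistics. Its convergence theory concerns the expected cost of an isolated piece, which differs from the cost per frame of the signal itself. This report presents an online algorithm that converges almost surely to the stationary set of the latter cost. It uses finitely many inner iterations, allows dependent pieces, and needs neither unique codes nor strongly convex surrogates. Pieces of length $O((\log u)^{2/3})$ suffice at step $u$.

We also determine what can be achieved with pieces of a fixed length $L$. Stationary points of the usual piece cost have a stationarity gap of $O(L^{-4/3})$ for the signal, and this order is attained. The proposed approach reduces the gap to $O(L^{-2})$. No learner supplied with independent pieces of length $L$ can improve on that order, even with unlimited data and computation.

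**Index Terms**

Convolutive NMF, sparse coding, online learning, boundary effects, stationary processes, lower bounds

## I. Introduction

Speech, music and ambient noise contain spectro-temporal patterns that extend over several frames and may begin at any time. Convolutive non-negative matrix factorization and its sparse version, CNSC, learn such patterns without supervision. They approximate a signal by the convolution of non-negative patterns $W$ with non-negative coefficients $H$. Long recordings do not fit in memory, so they are usually processed in pieces.

Wang, Vipperla, Evans and Zheng [1] introduced online CNSC for this purpose. Their main result is that the empirical cost converges almost surely to the expected cost of a piece, and that the patterns approach its stationary points. The argument follows online dictionary learning [2]. It assumes independent pieces, converged inner iterations, strongly convex surrogates and unique codes. For unconverged inner iterations, it adds a hypothesis on the expected bias.

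This theory has since been extended to general surrogates [3], to other convolutional algorithms [4], [5], and to Markovian data, with rates [6], [7]. In all of these results the target remains the expected cost of one sample. When the samples are cut from a continuing signal, that cost ignores the patterns that cross a cut. Boundary effects are observed in [1], circular boundaries are examined in [5], and training on random windows remains current practice [8]. Exponential decay of boundary effects is known under second-order sufficiency and constraint qualifications [9], which CNSC need not satisfy. We are not aware of a convergence theorem for the uncut cost in this generality, or of sharp bounds on the error due to cutting.

We take the cost per frame $F$ of the whole signal as the target. Accuracy is measured by a gap $\sigma$ that vanishes exactly at the stationary points of $F$. The results are as follows.

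1. With slowly growing pieces, the conclusions of [1] hold for $F$ itself (Proposition 3.3). A guarded variant covers every bounded stationary ergodic signal, with no mixing condition (Proposition 3.5).
2. With pieces of fixed length $L$, the gap is $O(L^{-2})$. No hypothesis on the bias is needed (Propositions 3.4 and 3.5).
3. The stationary points targeted in [1] have worst-case gap of exact order $L^{-4/3}$ (Propositions 3.6 and 4.1).
4. Every learner using independent pieces of length $L$ has worst-case gap $\Omega(L^{-2})$ (Proposition 4.2).

Our algorithm keeps the accumulated statistics of [1], but uses projected gradient updates and discards the margins of each piece. As in [2], the pattern constraint is convex, and the guarantee is stationarity rather than local minimality.

Several ingredients are borrowed. The descent argument follows [2], [3], and conditioning on a distant past follows [6]. Li, Qu and Li [10] exploited the finite propagation speed of accelerated gradient steps for strongly convex problems with look-ahead. Growing blocks with frozen parameters appear in block online EM [11]. The cut-off in Proposition 3.6 is modelled on Caccioppoli's inequality.

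Section II formulates the problem and the algorithm. Section III analyzes complexity and convergence, Section IV gives the examples that establish sharpness, and Section V concludes.

## II. Online convolutive pattern learning

### A. Problem formulation

Let $X=(x_t)_{t\in\mathbb Z}$ be a stationary process in $\mathbb R_+^M$ with $\|x_t\|\le D$. The patterns $W=(W(0),\dots,W(P-1))$, with $W(p)\in\mathbb R_+^{M\times R}$, lie in a non-empty compact convex set $\mathcal W$ on which $\|W\|\le\omega$. Norms are Euclidean unless stated otherwise. For coefficients $H=(h_t)$ with $h_t\in[0,b]^R$, and for $\lambda\ge0$, define

$$
(W*H)_t=\sum_{p=0}^{P-1}W(p)h_{t-p},\qquad c_t(W,H)=\|x_t-(W*H)_t\|^2+\lambda\mathbf 1^Th_t .
$$

The letters $C,c$ denote positive constants that depend only on $M,R,P,D,\omega,b,\lambda$.

For an interval $I$, the cost of the corresponding piece and the expected cost used in [1] are

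$$
\ell_I(W)=\min_H\frac1{|I|}\sum_{t\in I}c_t(W,H),\qquad f_L(W)=\mathbb E\,\ell_{\{1,\dots,L\}}(W),
$$

where coefficients before $I$ are set to zero.

The upper bound $b$ is inactive when $\lambda>0$ and $b>PD^2/(2\lambda)$. Indeed, let $h$ be one coefficient and $a$ the norm of the part of its pattern that falls inside the piece. By non-negativity, the derivative of the total cost in $h$ is at least $2a^2h-2a\sqrt PD+\lambda$. This is positive for $h>PD^2/(2\lambda)$. When $\lambda=0$, we regard $b$ as part of the model.

A *stationary code* is a $[0,b]^R$-valued process $H$, possibly randomized, that is jointly stationary with $X$. It defines a quadratic polynomial $q_H(W)=\mathbb E\,c_0(W,H)$. The joint laws of $(X,H)$ form a convex, weakly compact set, so the set $\mathcal Q$ of these polynomials is convex and compact. For every real array $W$, put

$$
F(W)=\min_{q\in\mathcal Q}q(W).
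$$

This is the cost per frame of the uncut signal, as the first lemma shows.

**Lemma 2.1:** On $\mathcal W$ we have $|f_L-F|\le C/L$.

*Proof:* Restricting a stationary code to a piece changes at most $P-1$ of its frame costs. Hence $f_L\le F+C/L$.

Conversely, divide $\mathbb Z$ into blocks of length $L$ with an independent uniform offset. Concatenate the minimum-norm optimal codes of the blocks. This gives a stationary code and changes at most $P-1$ frame costs per block. Hence $F\le f_L+C/L$. ■

Every quadratic cost below is an average of frame costs. Its Hessian therefore lies between $0$ and $\beta I$, where $\beta=2PRb^2$. For $W\in\mathcal W$, define

$$
\Delta(q,W)=\max_{V\in\mathcal W}\Big\{\langle\nabla q(W),W-V\rangle-\frac\beta2\|V-W\|^2\Big\}\ge0 .
$$

The maximum is attained at the projected gradient point $T(q,W)=\Pi_{\mathcal W}(W-\nabla q(W)/\beta)$, and

$$
q(T(q,W))\le q(W)-\Delta(q,W).\tag{1}
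$$

The *stationarity gap* is

$$
\sigma(W)=\min_{q\in\mathcal Q}\{q(W)-F(W)+\Delta(q,W)\}.\tag{2}
$$

It adds the gain from re-optimizing the coefficients to the gain guaranteed by one pattern step. By Theorem A3, $\sigma(W)=0$ if and only if $0\in\partial F(W)+N_{\mathcal W}(W)$, where $\partial$ is the Clarke subdifferential and $N_{\mathcal W}$ is the normal cone.

We identify quadratics with their coefficient vectors. On the bounded sets in question, $q(W)$ and $\Delta(q,W)$ are $C$-Lipschitz in $(q,W)$. Consequently $F$ and $\sigma$ are Lipschitz as well.

**Lemma 2.2:** For $V,W\in\mathcal W$,

$$
F(2W-V)-F(W)-\beta\|V-W\|^2\ \le\ \sigma(W)\ \le\ F(W)-\min_{\mathcal W}F .
$$

*Proof:* Every $q\in\mathcal Q$ satisfies

$$
F(2W-V)\le q(W)+\langle\nabla q(W),W-V\rangle+\tfrac\beta2\|V-W\|^2\le q(W)+\Delta(q,W)+\beta\|V-W\|^2 .
$$

This gives the first inequality. For the second, take $q$ with $q(W)=F(W)$ and use (1) together with $q\ge F$. ■

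### B. Trimmed online CNSC

Coefficients are computed by accelerated projected gradient steps [12]. The gradient of the total cost with respect to $h_t$ is

$$
\Gamma(W,H)_t=\lambda\mathbf 1-2\sum_pW(p)^T\big(x_{t+p}-(W*H)_{t+p}\big).
$$

On a piece, the sum is restricted to frames inside the piece. The gradient is then $\Lambda$-Lipschitz in $H$, with $\Lambda=2P\omega^2$. Starting from $Y^1=H^0=0$ and $\gamma_1=1$, set

$$
\begin{aligned}
H^k&=\Pi_{[0,b]}\big(Y^k-\Gamma(W,Y^k)/\Lambda\big),\\
\gamma_{k+1}&=\tfrac12\Big(1+\sqrt{1+4\gamma_k^2}\Big),\\
Y^{k+1}&=H^k+\frac{\gamma_k-1}{\gamma_{k+1}}(H^k-H^{k-1}).
\end{aligned}\tag{3}
$$

The influence of a cut travels at most $P-1$ frames per iteration. Algorithm 1 collects statistics only from frames that it has not reached.

**Algorithm 1: Trimmed online CNSC**

Fix $W_0\in\mathcal W$ and set $\hat f_0=0$. For $u=1,2,\dots$:

1. Read a piece $X_u$ of length $L_u\ge6PK_u$, where $K_u\ge1$.
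2. Obtain $H_u$ by $K_u$ iterations of (3) with the patterns $W_{u-1}$.
3. Retain the frames $I_u=\{t:(K_u+1)(P-1)<t\le L_u-K_u(P-1)\}$.
4. Set $g_u=|I_u|^{-1}\sum_{t\in I_u}c_t(\cdot,H_u)$ and $\hat f_u=(1-\frac1u)\hat f_{u-1}+\frac1ug_u$.
5. Set $W_u=(1-\frac1u)W_{u-1}+\frac1uT(\hat f_u,W_{u-1})$.

At least half of each piece is retained. On a single recording, consecutive pieces can overlap so that their retained parts tile the time axis.

## III. Complexity and convergence analysis

### A. Computational complexity

As in [1], the empirical cost $\hat f_u$ is represented, up to a constant, by the running averages $A(p',p)$ of $h_{t-p'}h_{t-p}^T$ and $B(p)$ of $x_th_{t-p}^T$. Its gradient with respect to $W(p)$ is $2\sum_{p'}W(p')A(p',p)-2B(p)$.

One piece requires a projection onto $\mathcal W$ and

$$
O\big(K_uL_uMRP+(L_u+M)R^2P^2\big)
$$

operations. The memory is $O(L_u(M+R)+R^2P^2+MRP)$.

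### B. Convergence with growing pieces

We use the following assumptions.

**(A) Sampling.** The piece $X_u$ has the law of $L_u$ consecutive frames of $X$.

**(B) Weak dependence.** Let $\mathcal F_u$ be generated by $X_1,\dots,X_u$. For $u>m\ge1$,

$$
\mathbb E\,\big\|\mathbb P(X_u\in\cdot\mid\mathcal F_{u-m})-\mathbb P(X_u\in\cdot)\big\|_{TV}\le\vartheta(m),\qquad\text{where}\quad\sum_m\frac{\sqrt{\vartheta(m)}}m<\infty .
$$

**(C) Schedule.** The sequences $K_u,L_u$ are deterministic, $K_u$ is non-decreasing, and $K_u=o(\log u)$.

Independent pieces satisfy (B). So does a decay as slow as $\vartheta(m)=O((\log m)^{-2-\delta})$ with $\delta>0$.

We first show that trimming removes the cut exactly. Let $H^{K,W}$ be the result of $K$ iterations of (3) on the two-sided signal, and put

$$
\epsilon_K=\frac{2\Lambda Rb^2}{(K+1)^2}.
$$

**Lemma 3.1:** For $W\in\mathcal W$, the process $H^{K,W}$ is a stationary code. Write $q_{K,W}\in\mathcal Q$ for its polynomial. Then:

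1. On retained frames, the piece code and $H^{K,W}$ give identical frame costs, as polynomials in the patterns.
2. $q_{K,W}(W)\le F(W)+\epsilon_K$.
3. The map $W\mapsto H^{K,W}$ is $C^K$-Lipschitz in the supremum norm.

*Proof:* The iteration commutes with shifts, which gives stationarity. The value $\Gamma(W,H)_t$ involves only data and coefficients within distance $P-1$ of $t$. By induction, the $k$-th iterates on a piece of length $L$ and on the whole signal agree for $k(P-1)<t\le L-k(P-1)$. Since $c_t$ uses $h_{t-P+1},\dots,h_t$, part 1 follows.

On a piece $I$, every feasible code has squared norm at most $|I|Rb^2$. Theorem A1 shows that the $K$-th piece iterate has average cost at most $\ell_I(W)+\epsilon_K$. By part 1,

$$
\frac1{|I|}\sum_{t\in I}c_t(W,H^{K,W})\le\ell_I(W)+\epsilon_K+\frac{CK}{|I|}.\tag{4}
$$

Take expectations, let $|I|\to\infty$, and apply Lemma 2.1 to obtain part 2.

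Finally, the entries of $Y^k$ lie in $[-b,2b]$. On this range, each step of (3) is $C$-Lipschitz in $W$ and in the two previous iterates, in the supremum norm. Induction gives part 3. ■

Next we control the sampling error. Let $g_{u,W}$ be the polynomial obtained from $X_u$ when the coefficients are computed with $W$. Define

$$
Z_u(W)=\big(g_{u,W}-q_{K_u,W},\ \ g_{u,W}(W)-q_{K_u,W}(W)\big).
$$

By (A) and Lemma 3.1, this vector is bounded and $C^{K_u}$-Lipschitz in $W$, and it has mean zero for fixed $W$. Put $Z_u=Z_u(W_{u-1})$ and $S_U=\sum_{u\le U}Z_u$. Let $\xi_u$ be the last coordinate of $Z_u$.

**Lemma 3.2:** Under (A)–(C), almost surely $\sum_U\|S_U\|/U^2<\infty$, $S_U/U\to0$, and $\sum_u\xi_u/u$ converges.

*Proof:* For $u>m$, step 5 gives $\|W_{u-1}-W_{u-m}\|\le Cm/(u-m+1)$. Replace $W_{u-1}$ by the $\mathcal F_{u-m}$-measurable point $W_{u-m}$ and apply (B):

$$
\mathbb E\,\big\|\mathbb E[Z_u\mid\mathcal F_{u-m}]\big\|\le C\vartheta(m)+\frac{C^{K_u}m}{u-m+1}.
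$$

Since $\|S_{u-m}\|\le CU$ for $u\le U$, and $C^{K_U}=U^{o(1)}$, we obtain

$$
\mathbb E\|S_U\|^2\le CUm+2\sum_{m<u\le U}\mathbb E\langle S_{u-m},Z_u\rangle\le CU^2\vartheta(m)+mU^{1+o(1)} .
$$

Choosing $m=\lceil\sqrt U\rceil$ gives

$$
\frac{\mathbb E\|S_U\|}{U^2}\le\frac{C\sqrt{\vartheta(\lceil\sqrt U\rceil)}}U+U^{-5/4+o(1)} .
$$

The right side is summable by (B), because each value of $m$ corresponds to $2m-1$ values of $U$. This proves the first claim. The second follows from Lemma A2 applied to $\|S_U\|/U$. The third follows from the first two by summation by parts. ■

We can now prove the main convergence result.

**Proposition 3.3:** Assume (A)–(C) and $\sum_u1/(uK_u^2)<\infty$. Then, almost surely, $F(W_u)$ converges and

$$
\hat f_u(W_u)-F(W_u)\to0,\qquad\sigma(W_u)\to0 .
$$

In particular, the distance from $W_u$ to the stationary set of $F$ tends to zero. One admissible schedule is $K_u=\lceil(\log(u+1))^{2/3}\rceil$ with $L_u=6PK_u$.

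*Proof:* Define

$$
\bar q_u=\frac1u\sum_{t\le u}q_{K_t,W_{t-1}},\qquad v_u=\hat f_u(W_u),\qquad a_u=\bar q_u(W_u)-F(W_u)+\Delta(\bar q_u,W_u).
$$

Since $\mathcal Q$ is convex, $\bar q_u\in\mathcal Q$, and hence $a_u\ge\sigma(W_u)\ge0$. We also have $\|\hat f_u-\bar q_u\|\le\|S_u\|/u$.

For $u\ge2$, convexity of $\hat f_u$ and (1) give

$$
v_u\le\hat f_u(W_{u-1})-\frac{\Delta(\hat f_u,W_{u-1})}u
=v_{u-1}+\frac{g_u(W_{u-1})-v_{u-1}-\Delta(\hat f_u,W_{u-1})}u .
$$

By Lemma 3.1,

$$
g_u(W_{u-1})\le F(W_{u-1})+\epsilon_{K_u}+\xi_u .
$$

By Lipschitz continuity and $\|\hat f_u-\hat f_{u-1}\|\le C/u$,

$$
v_{u-1}+\Delta(\hat f_u,W_{u-1})\ge F(W_{u-1})+a_{u-1}-C\,\frac{\|S_{u-1}\|+1}u .
$$

Combining these inequalities yields

$$
v_u-v_{u-1}+\frac{a_{u-1}}u\le\frac{\epsilon_{K_u}}u+r_u,\qquad r_u=\frac{\xi_u}u+C\,\frac{\|S_{u-1}\|+1}{u^2}.\tag{5}
$$

The series $\sum r_u$ converges almost surely by Lemma 3.2, and $\sum\epsilon_{K_u}/u$ converges by hypothesis. By (5), the sequence

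$$
v_u+\sum_{t=2}^u\Big(\frac{a_{t-1}-\epsilon_{K_t}}t-r_t\Big)
$$

is non-increasing, and it is bounded below. It follows that $\sum a_u/u<\infty$ and that $v_u$ converges.

Both $\bar q_u$ and $W_u$ have increments of size $O(1/u)$, so $a_u$ does too. Lemma A2 gives $a_u\to0$. Thus $\sigma(W_u)\to0$, and

$$
|v_u-F(W_u)|\le a_u+C\|S_u\|/u\to0 .
$$

The statement about distance follows from the continuity of $\sigma$ on the compact set $\mathcal W$. ■

### C. Convergence of imperfect learning

Suppose now that resources allow only pieces of a fixed length $L\ge6P$. Take $K=\lfloor L/(6P)\rfloor$, so that

$$
\epsilon_K\le\frac{72\Lambda Rb^2P^2}{L^2}.
$$

**Proposition 3.4:** Under (A) and (B), with constant $K$ and $L$, Algorithm 1 satisfies

$$
\limsup_{U\to\infty}\frac1{\log U}\sum_{u\le U}\frac{\sigma(W_u)}u\le\epsilon_K\qquad a.s.
$$

*Proof:* The derivation of (5) used only (A)–(C). Sum it over $u$, using that $v_u$ is bounded and that $\sum r_u$ converges. ■

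A guarantee for the final patterns can be obtained by updating only when the gain exceeds the coding error. This also removes the need for (B).

**Algorithm 2: Guarded learning**

In epoch $k$, keep $W$ and $K$ fixed. Using overlapping trimmed pieces of length at most $6PK$, accumulate

$$
\bar g_k=\frac1{|J_k|}\sum_{t\in J_k}c_t(\cdot,H^{K,W}),\qquad J_k=(2^{k-1},2^k].
$$

If $\Delta(\bar g_k,W)>2\epsilon_K$, *move* to $T(\bar g_k,W)$. Otherwise *accept* $W$ and leave it unchanged. In either case, continue with the next epoch.

**Proposition 3.5:** If $X$ is ergodic, the following hold almost surely.

1. With fixed $K$, there are finitely many moves, and the final patterns satisfy $\sigma(W)\le3\epsilon_K$.
2. If $K$ is increased by one after each acceptance, there are infinitely many acceptances, and $\sigma\to0$ along the accepted patterns.

Part 1 also holds for any stationary $X$ if epoch $k$ uses $2^{k-1}$ fresh independent trimmed pieces of length $L$.

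*Proof:* Fix $K$ and $W$. By the ergodic theorem, $\bar g_k\to q_{K,W}$, since an average over $J_k$ is twice the average over $(0,2^k]$ minus the average over $(0,2^{k-1}]$. For independent pieces, use the strong law instead. By Lemma 3.1(3) and compactness, the convergence is uniform in $W$. We work on an event of probability one on which this holds for every $K$.

While $K$ is fixed, a move from $W$ to $W'$ gives

$$
F(W')\le\bar g_k(W')+o(1)\le\bar g_k(W)-2\epsilon_K+o(1)\le F(W)-\epsilon_K+o(1).
$$

As $F$ is bounded, only finitely many moves occur with that $K$. In the setting of part 1, the final $W$ is accepted in all later epochs. Hence $\Delta(q_{K,W},W)\le2\epsilon_K$, and Lemma 3.1(2) gives $\sigma(W)\le3\epsilon_K$.

In the setting of part 2, the same argument gives infinitely many acceptances. Thus $K\to\infty$, with $K=O(k)$. Consider a subsequence of accepting epochs along which $W\to W_\infty$.

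Pass to a further subsequence along which the empirical law of the shifts of $(X,H^{K,W})$ by $t\in J_k$ converges weakly. The limit is shift-invariant. Its first marginal is the law of $X$, by the ergodic theorem applied to a countable dense family of continuous functions. Therefore $\bar g_k\to q$ for some $q\in\mathcal Q$, and acceptance implies $\Delta(q,W_\infty)=0$.

It remains to show that $q(W_\infty)=F(W_\infty)$. Fix $n$, concatenate optimal codes of blocks of length $n$ inside $J_k$, and average the resulting bounds over the $n$ offsets. This gives

$$
\ell_{J_k}(W_\infty)\le\frac1{|J_k|}\sum_{t\in J_k}\ell_{(t,t+n]}(W_\infty)+\frac Cn+\frac{Cn}{|J_k|}.
$$

The functions $\ell_I$ are uniformly Lipschitz. Hence (4) and the ergodic theorem yield $q(W_\infty)\le f_n(W_\infty)+C/n$. Letting $n\to\infty$ gives $q(W_\infty)=F(W_\infty)$, and so $\sigma(W_\infty)=0$. Compactness and the continuity of $\sigma$ complete the proof. ■

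### D. Whole-piece learning and trimmed learning

The theorem of [1] leads to stationary points of $f_L$. Apply Theorem A3 to the expected costs of randomized piece codes. It shows that $W$ is such a point precisely when there is a possibly randomized piece code $H^\circ$, almost surely optimal for $W$, whose expected average cost $q^\circ$ satisfies

$$
\langle\nabla q^\circ(W),W-V\rangle\le0\qquad\text{for all }V\in\mathcal W.\tag{6}
$$

Direct concatenation, as in Lemma 2.1, gives $\sigma(W)=O(1/L)$. Joining the codes gradually gives a better exponent.

**Proposition 3.6:** Every stationary point $W$ of $f_L$ on $\mathcal W$ satisfies $\sigma(W)\le CL^{-4/3}$.

*Proof:* Let $H^*$ be an optimal stationary code for $W$. Divide time into blocks of length $L$ with an independent uniform offset. On each block, draw $H^\circ$ from its conditional law given that piece, using independent randomness.

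Index a block by $1,\dots,L$. For an integer $j\ge1$, set

$$
\psi_t=\min\Big\{1,\frac{(t-P)_+}j,\frac{(L-P+1-t)_+}j\Big\},\qquad E=H^\circ-H^*,\qquad Y_t=\psi_t^2E_t .
$$

The process $H'$ that equals $H^*+Y$ on every block is a stationary code. The convolution $W*Y$ is supported on $P<t\le L$. Thus different blocks do not interact, and the affected frames involve no coefficient outside the block.

The change in cost from $H^*$ to $H'$ on one block is

$$
\delta=\sum_t\Big[-2\langle x_t-(W*H^*)_t,(W*Y)_t\rangle+\lambda\mathbf 1^TY_t+\|(W*Y)_t\|^2\Big].
$$

The code $H^\circ-Y$ is feasible for the piece. Optimality of $H^\circ$ therefore implies

$$
\sum_t\Big[-2\langle x_t-(W*H^\circ)_t,(W*Y)_t\rangle+\lambda\mathbf 1^TY_t\Big]\le0 .
$$

For $P<t\le L$, write $d_t=(W*E)_t$ and $(W*Y)_t=\psi_t^2d_t+e_t$. Subtracting the last two displays gives

$$
\begin{aligned}
\delta&\le\sum_t\big[-2\langle d_t,(W*Y)_t\rangle+\|(W*Y)_t\|^2\big]\\
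&\le\sum_t\big[-\psi_t^2\|d_t\|^2+2\|d_t\|\|e_t\|+\|e_t\|^2\big].
\end{aligned}\tag{7}
$$

Here $e_t=\sum_p(\psi_{t-p}^2-\psi_t^2)W(p)E_{t-p}$. It vanishes on all but $2(j+P)$ frames, and $\|e_t\|\le C(\psi_t/j+1/j^2)$. Since $d_t$ is bounded,

$$
2\|d_t\|\|e_t\|\le\psi_t^2\|d_t\|^2+C/j^2 .
$$

Thus (7) gives $\delta\le C/j$. Taking expectations,

$$
q_{H'}(W)-F(W)\le\frac C{jL}.
$$

The frame costs of $H'$ and $H^\circ$ agree as polynomials on all but $2j+3P$ frames per block. Hence $\|\nabla q_{H'}(W)-\nabla q^\circ(W)\|\le Cj/L$. Together with (6), this gives $\Delta(q_{H'},W)\le Cj^2/L^2$. We conclude that

$$
\sigma(W)\le C\Big(\frac1{jL}+\frac{j^2}{L^2}\Big).
$$

Choose $j=\lceil L^{1/3}\rceil$. ■

## IV. Examples

Two examples show that the exponents in Section III cannot be improved. The first separates whole-piece learning from trimmed learning. The second applies to every learner.

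### A. A constant signal

The constants in Section III are uniform over all convex constraint sets in a fixed ball. The following example uses a segment in such a ball, chosen according to $L$.

**Proposition 4.1:** Let $M=R=P=2$, $\lambda=1$, $b=\omega=3$ and $x_t=(1,1)^T$. For every sufficiently large $L$, there is a segment $\mathcal W$ on which $f_L$ has exactly one stationary point. That point satisfies $\sigma\ge cL^{-4/3}$.

*Proof:* Put $\rho=L^{-2/3}$ and $\eta=\rho/500$. With $\theta_1=1-\tau$ and $\theta_2=1+\eta\tau$, define $W_\tau$ by

$$
(W_\tau*H)_t=(y_t+z_t,\ y_t+z_{t-1})^T,\qquad y_t=\theta_1h_{1,t},\quad z_t=\theta_2h_{2,t}.
$$

Let $\mathcal W=\{W_\tau:\rho\le\tau\le2\rho\}$.

*The uncut cost.* By Jensen's inequality, a constant code is optimal. For $0\le\tau\le2\rho$, the second pattern is at least as cheap as the first. Therefore

$$
F(W_\tau)=\min_{z\ge0}\Big\{2(1-z)^2+\frac z{\theta_2}\Big\}=\frac1{\theta_2}-\frac1{8\theta_2^2}.
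$$

Its derivative in $\tau$ is at most $-\eta/2$. Apply Lemma 2.2 with $V=W_{\rho+\delta}$ and $\delta=\eta/(16\beta)$:

$$
\sigma(W_\rho)\ge\frac{\eta\delta}2-4\beta\delta^2=\frac{\eta^2}{64\beta}.\tag{8}
$$

*The piece cost.* Fix $\tau\in[\rho,2\rho]$ and an optimal piece code. Its entries are at most $PD^2/(2\lambda)=2$, and $z_0=0$. Write

$$
a_t=1-y_t-z_t,\qquad d_t=1-y_t-z_{t-1},\qquad k_t=z_t-z_{t-1}=d_t-a_t .
$$

The optimality conditions include

$$
a_t+d_t\le\frac1{2\theta_1}\ \text{ for all }t,\qquad a_t+d_{t+1}=\frac1{2\theta_2}\ \text{ if }z_t>0,\ t<L.\tag{9}
$$

Consequently, whenever $z_t>0$ and $t<L$,

$$
k_{t+1}-k_t=2(a_t+d_{t+1})-(a_t+d_t)-(a_{t+1}+d_{t+1})\ge\frac1{\theta_2}-\frac1{\theta_1}\ge-4\rho .
$$

Let $m=\lceil\rho^{-1/2}\rceil$, so that $2m\le L$. Suppose that $k_t>10\sqrt\rho$ for some $t\le m$. By induction, $k_{t+i}>6\sqrt\rho$ and $z_{t+i}>0$ for $0\le i<m$. Then $z_{t+m-1}>6$, which contradicts $z_{t+m-1}\le2\theta_2$. Hence $z_t\le10t\sqrt\rho$ for all $t\le m$.

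For $1\le t\le\rho^{-1/2}/40$, we thus have $z_t,z_{t-1}\le1/4$. The first condition in (9) then forces $y_t\ge1/4$. For large $L$, this yields

$$
\frac1L\sum_ty_t\ge\frac{\rho^{-1/2}}{200L}=\frac\rho{200}.
$$

Let $\mathcal E$ be the total squared error. It depends on $\theta_i$ only through the products $\theta_ih_{i,t}$. Complementary slackness therefore gives

$$
\theta_i\,\partial_{\theta_i}\mathcal E=\sum_th_{i,t}\,\partial_{h_{i,t}}\mathcal E=-\sum_th_{i,t}.
$$

The derivative in $\tau$ of the average piece cost, with the code held fixed, is then

$$
\frac1L\sum_t\Big(\frac{h_{1,t}}{\theta_1}-\eta\frac{h_{2,t}}{\theta_2}\Big)\ge\frac\rho{200}-2\eta>0 .
$$

This holds for every optimal code and every $\tau\in[\rho,2\rho]$. By (6), the only stationary point of $f_L$ is $W_\rho$, and (8) completes the proof. ■

In this example all pieces are identical. The piece code is also unique, because $z_0=0$ makes the convolution injective. The error is due to cutting alone.

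### B. Two signals with the same pieces

Take $M=R=1$, $P=2$, $\lambda=0.1$, $D=3$ and $b=100$. Let

$$
\mathcal W=\{(w_0,w_1):w_0^2+w_1^2\le1,\ w_0+w_1\ge1\},
$$

which is the convex hull of the non-negative patterns of unit norm.

**Proposition 4.2:** There is $c>0$ with the following property. For every $L$, there are two stationary ergodic signals, with the same law of $L$ consecutive frames, whose gaps satisfy

$$
\sigma_1(W)+\sigma_2(W)\ge cL^{-2}\qquad\text{for all }W\in\mathcal W.\tag{10}
$$

Consequently, every learner given any number of independent pieces of length $L$ has expected gap at least $c/(2L^2)$ on one of the two signals. The same bound holds for its expected excess cost $F-\min_{\mathcal W}F$.

*Proof:* The learner's output has the same law under both signals, so the last two claims follow from (10) and Lemma 2.2. It suffices to prove (10) for large $L$, since signals that agree on long pieces also agree on shorter ones.

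*Construction.* Let $N=6L+1$. Consider the $N$-periodic sequence

$$
x_t=2-0.9\cdot\mathbf 1[t\equiv0\text{ or }1]+0.4\cdot\mathbf 1[t\equiv j],
$$

shifted by a uniform random phase. Signal 1 has the odd value $j=2L+1$, and signal 2 has the even value $j=2L+2$. Both are ergodic. A window of $L$ frames cannot meet both the notch and the spike, and each placement of either feature has probability $1/N$. The laws of the pieces therefore coincide.

For $s=w_0+w_1>0$, put $x'_t=x_t-\lambda/(2s)$ and $\mu=2-\lambda/(2s)$. Conditioning a stationary code on the phase and applying Jensen's inequality shows that periodic codes suffice. Since $\mathbb E(W*H)_0=s\,\mathbb Eh_0$, completing the square gives

$$
F_i(W)=\varphi(s)+e_i(W),
$$

where

$$
\varphi(s)=\frac{\lambda\,\mathbb Ex_0}s-\frac{\lambda^2}{4s^2},\qquad e_i(W)=\min_{h\in[0,b]^N}\frac1N\|x'-W*h\|^2 .
$$

Convolutions are now cyclic. The function $\varphi$ is the same for both signals, and $-C\le\varphi'\le-c$ on $[1/2,3/2]$.

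Let $\varrho=w_1/w_0$. Because $N$ is odd, convolution by $W$ has the inverse kernel

$$
G_t=\frac{(-\varrho)^t}{w_0(1+\varrho^N)},\qquad0\le t<N .
$$

The solution of $W*h=x'$ is thus

$$
h_t=\frac\mu s-0.9(G_t+G_{t-1})+0.4\,G_{t-j}.\tag{11}
$$

*Signal 1.* We show that (11) is feasible for every $W\in\mathcal W$. Reflecting time by $t\mapsto1-t$ exchanges $w_0$ and $w_1$, and preserves both the notch and the parity of $j$. We may therefore assume $0\le\varrho\le1$. Since $\mu\ge1.95$,

$$
\frac{w_0\mu}s=\frac\mu{1+\varrho}\ge0.975+0.4875(1-\varrho).
$$

For $t\not\equiv0$, we have $w_0|G_t+G_{t-1}|\le1-\varrho$ and $w_0|G_{t-j}|\le1$. Hence

$$
w_0h_t\ge0.575-0.4125(1-\varrho)>0 .
$$

For $t=0$, we have $G_{N-j}\ge0$ because $j$ is odd, and

$$
w_0(G_0+G_{N-1})=1+\frac{\varrho^{N-1}(1-\varrho)}{1+\varrho^N}\le1+\frac1N .
$$

Thus $h_0>0$ for $N\ge13$. Finally, $w_0\ge1/2$ gives $h_t\le9<b$ for all $t$. It follows that $F_1=\varphi(s)$ on $\mathcal W$, while $F_1\ge\varphi(s)$ wherever $s>0$.

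Let $W^*=(1,1)/\sqrt2$. On $\mathcal W$ we have $\|W-W^*\|^2\le\sqrt2(\sqrt2-s)$. Lemma 2.2 with $V=W+\delta(W^*-W)$ and $0<\delta\le1$ gives

$$
\sigma_1(W)\ge(c\delta-\sqrt2\beta\delta^2)(\sqrt2-s).
$$

Fixing a small $\delta$, we obtain

$$
\|W-W^*\|^2+(\sqrt2-s)\le C\sigma_1(W).\tag{12}
$$

*Signal 2.* We compute $e_2$ on the neighborhood $\|W-W^*\|\le\delta_0/N$, where $\delta_0$ is a small constant. Put $z=w_0/w_1$ and $v_t=(-z)^{t-1}$ for $1\le t\le N$. Then

$$
\langle v,W*h\rangle=(w_0z^{N-1}+w_1)h_N.\tag{13}
$$

Since $j$ is even,

$$
A:=-\langle v,x'\rangle=0.4z^{j-1}+0.9(1+z^{N-1})-\mu\frac{1+z^N}{1+z}.
$$

At $W^*$ we have $\mu=\mu^*=2-0.05/\sqrt2$ and $A=2.2-\mu^*\in(0.23,0.24)$. On the neighborhood, $z^t=1+O(\delta_0)$ uniformly for $|t|\le N$. Hence $0<A<0.3$ there. For every feasible $h$, (13) gives $\langle v,W*h-x'\rangle\ge A$. By the Cauchy–Schwarz inequality,

$$
e_2(W)\ge\frac{A^2}{N\|v\|^2}.\tag{14}
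$$

Equality is attained by $h=G*(x'+Av/\|v\|^2)$, provided this code is feasible. By (13), it has $h_N=0$. For $t\not\equiv0$,

$$
\Big|h_t-\frac\mu s\Big|\le0.9|G_t+G_{t-1}|+\|G\|_\infty\Big(0.4+A\frac{\|v\|_1}{\|v\|^2}\Big).
$$

At $W^*$ the right side is below $0.5$, whereas $1.38<\mu/s<1.39$. On the neighborhood, both quantities change by $O(\delta_0)$, uniformly in $N$. For small $\delta_0$ the code is therefore feasible, and (14) is an equality.

Write $\zeta=N\log z$. As $L\to\infty$ we have $j/N\to1/3$. Uniformly on the neighborhood,

$$
N^2e_2(W)=\Psi(\zeta)+o(1),
$$

where

$$
\Psi(\zeta)=\frac{A_\infty(\zeta)^2}{\int_0^1e^{2\zeta y}\,dy},\qquad A_\infty(\zeta)=0.4e^{\zeta/3}-\Big(\frac{\mu^*}2-0.9\Big)(1+e^\zeta).
$$

In particular,

$$
\Psi'(0)=A_\infty(0)\big(2A_\infty'(0)-A_\infty(0)\big)=-\tfrac2{15}A_\infty(0)<0 .
$$

*Incompatibility.* Suppose that, along some sequence $L\to\infty$, points $W_L\in\mathcal W$ satisfy $\sigma_1(W_L)+\sigma_2(W_L)=o(N^{-2})$. By (12),

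$$
W_L=W^*+o(1/N),\qquad s(W_L)=\sqrt2-o(N^{-2}).
$$

Fix $0<\alpha<\delta_0/2$ and let

$$
V=\big(\cos(\pi/4-\alpha/N),\ \sin(\pi/4-\alpha/N)\big)\in\mathcal W .
$$

For large $L$, both $W_L$ and $2W_L-V$ lie in the neighborhood above. Their values of $\zeta$ tend to $0$ and $-2\alpha$ respectively. Their values of $s$ differ by at most $C\alpha^2/N^2+o(N^{-2})$. Lemma 2.2 now gives

$$
\liminf N^2\sigma_2(W_L)\ge\Psi(-2\alpha)-\Psi(0)-C\alpha^2 .
$$

The right side is positive for small $\alpha$, because $\Psi'(0)<0$. This contradiction proves (10). ■

## V. Conclusion

Online CNSC can learn patterns that are stationary for the whole signal while holding only short pieces of it in memory. Trimming makes the collected statistics those of a valid code for the uncut signal, and acceleration makes that code accurate to order $L^{-2}$. This order is optimal among all learners that use independent pieces of length $L$. Whole-piece learning has worst-case order $L^{-4/3}$, even when every subproblem is solved exactly. With independent pieces, exact convergence for all signals therefore requires unbounded lengths, and sublogarithmic growth is enough.

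It remains open whether multiplicative coefficient updates can attain the optimal order. An evaluation on speech data is also left for future work.

## Appendix

The proofs use the following published results.

**Theorem A1 ([12], Theorem 4.4):** Let $J$ be convex on a Euclidean space, with a $\Lambda$-Lipschitz gradient. Let $H^*$ minimize $J$ over a closed convex set. Iteration (3), with gradient $\nabla J$ and projection onto that set, satisfies

$$
J(H^K)-J(H^*)\le\frac{2\Lambda\|H^0-H^*\|^2}{(K+1)^2}.
$$

**Lemma A2 (a special case of [1], Lemma A3; see also [2]):** If $a_u\ge0$, $\sum_ua_u/u<\infty$ and $|a_{u+1}-a_u|=O(1/u)$, then $a_u\to0$.

**Theorem A3 (a special case of [13], Theorem 2.1):** If $F=\min_{q\in\mathcal Q}q$ for a compact convex set $\mathcal Q$ of quadratic polynomials, then

$$
\partial F(W)=\{\nabla q(W):q\in\mathcal Q,\ q(W)=F(W)\}.
$$
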